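# A Short Proof that Cross' Learning Process Converges to the Replicator Dynamics in Finite Time Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Börgers and Sarin showed that Cross' reinforcement learning process, in a finite two-player game with payoffs between zero and one, converges in probability to the replicator dynamics at each finite time as the step size vanishes. This paper proves their theorem, with its rate of convergence, from one Taylor expansion of a squared distance. Random error and discretisation error are absorbed by the same remainder term, so neither needs an argument of its own. The resulting inequality also gives two statements which Börgers and Sarin left unproved: convergence of whole paths on bounded time intervals and, for completely mixed initial states, the continuous time limit for payoffs strictly between −1 and 1.

*Journal of Economic Literature* Classification Numbers: C72, C73, D83.

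Keywords: Games, Reinforcement Learning, Replicator Dynamics.

## 1 Introduction

Economists often use the replicator equation to describe players who learn. A standard justification is the theorem of Börgers and Sarin [4, Proposition 4].¹ It concerns the rule of Cross [5], under which a player moves probability towards the strategy she has just used, by an amount proportional to her payoff. If rounds are frequent and adjustments are small, then at any given finite time the players' mixed strategies are, with high probability, close to the solution of the replicator equation.

Börgers and Sarin obtain this result by checking the hypotheses of a general theorem of Norman [13, Chapter 8], which involve the first three conditional moments of a step. The work is done inside Norman's theorem. The purpose of this paper is to replace that appeal by a complete argument of a few lines.

The idea is to run one learning step and the replicator equation side by side, and to expand the squared distance between them in the elapsed time. The first order term is linear in the learning step. In expectation, the step can therefore be replaced by its mean, which is the replicator vector field. Everything else is of second order, whichever strategies were drawn. It follows that the expected value of "squared distance plus step size" grows at most geometrically. Since this quantity initially equals the step size, the theorem follows.

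Several other methods for proving such limits are available. The best known one, which goes back to Kurtz [10], has two stages. It first bounds the accumulated noise, which is a martingale, and then passes this bound through Gronwall's lemma, in discrete time together with a bound on the discretisation error. Versions are given by Benaïm and Weibull [3], by Darling and Norris [6] and, in a particularly short form, by Warnke [15]. The elementary proofs of Armbruster [2] and of Kara and Martins [8], written for continuous time chains, avoid martingales but track both the mean and the variance. Krebs [9] passes through the deterministic Euler scheme. The method used by Allmeier and Gast [1] needs second derivatives of the solution with respect to its initial value.

The proof below has one stage and follows one scalar quantity. It introduces no accumulated noise, no mean trajectory and no Euler scheme. Its probabilistic tools are conditional expectation and Markov's inequality, and all that remains of Gronwall's lemma is a geometric progression. This is the sense in which it is simpler.

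The ingredients are classical. Recursions for an expected squared distance go back to Robbins and Monro [14], and to Dupač [7] when the target moves. The closest argument known to me is the proof of Milstein's mean-square convergence theorem for numerical schemes [12, Section 1.1]. That proof also uses a single recursion, but feeds into it separate estimates for the mean and the mean square of the local error, and for the divergence of neighbouring exact solutions. Here one expansion along one solution takes their place. The contribution is thus a shorter route within a known family of arguments, not a new general method. Likewise, the limits in Sections 4 and 5 are within reach of the methods of [6] and [15]. They are included because they require so little extra work.

Section 2 sets up the model, and Section 3 proves the theorem. These two sections are complete in themselves. Section 4 treats whole paths, Section 5 allows negative payoffs, and Section 6 records what is left open.

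¹ Numbers of propositions, sections and footnotes in [4] refer to the version of October 1995.

## 2 The Learning Model

Two players, Row and Column, have strategies $j=1,\dots,J$ and $k=1,\dots,K$. Their payoffs $A_{jk}$ and $B_{jk}$ lie in $[0,1]$. (In [4] the endpoints are excluded.) A *state* is a pair $(p,q)$ of mixed strategies. The set $S$ of states is a product of two simplices. It is compact and convex, and its diameter in the Euclidean norm $|\cdot|$ is at most $2$. Unit vectors are written $e_j$ and $e_k$, and transposes are omitted.

Fix a step size $\theta\in(0,1]$, which is also the time between rounds. Let $X_n$ be the state after $n$ rounds, and let $\mathcal F_n$ be the history of these rounds. The initial state $X_0\in S$ is non-random and does not depend on $\theta$. Given $\mathcal F_n$, with $X_n=(p,q)$, the players draw $j$ and $k$ independently from $p$ and $q$. Cross' rule is

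$$
X_{n+1}=X_n+\theta\xi_n,\qquad \xi_n=\big(A_{jk}(e_j-p),\;B_{jk}(e_k-q)\big). \tag{1}
$$

The *replicator vector field* $v(p,q)$ has coordinates

$$
p_j\,(e_jAq-pAq)\qquad\text{and}\qquad q_k\,(pBe_k-pBq).
$$

The first assertion below is Proposition 3 of [4].

**Proposition 1** *For every $n$, $E[\xi_n\mid\mathcal F_n]=v(X_n)$. Moreover $|\xi_n|\le 2$, and $|v|\le 2$ on $S$.*

**Proof:** Coordinate $i$ of Row's part of $\xi_n$ has conditional mean

$$
\sum_{j,k}p_jq_kA_{jk}(\delta_{ij}-p_i)=p_i\,(e_iAq-pAq),
$$

and similarly for Column. Both $X_n$ and $X_n+\xi_n$ lie in $S$, so $|\xi_n|\le2$. At every state $v$ is an average of such steps, so $|v|\le 2$.

Q.E.D.

## 3 The Continuous Time Limit

Let $y:[0,\infty)\to S$ solve the replicator equation $y'=v(y)$ with $y(0)=X_0$.² Since $v$ is a polynomial, it has a Lipschitz constant $L$ on $S$, which depends only on the game. In particular,

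$$
|v(x)-v(y(t))|\le L\,|x-y(t)|\qquad\text{for all states }x\text{ and times }t. \tag{2}
$$

The solution is smooth, and $|y'|\le 2$. Hence $y'=v(y)$ is $2L$-Lipschitz in time, that is, $|y''|\le 2L$. Put

$$
D_n=X_n-y(n\theta),\qquad c=4L+16 .
$$

**Proposition 2** *Let payoffs lie in $[0,1]$. For every initial state, every $\theta\in(0,1]$ and every $n\ge 0$,*

$$
E|D_n|^2\le\theta\,(e^{cn\theta}-1).
$$

*If $\theta\to0$ and $n\theta\to t<\infty$, then $X_n$ converges in probability to $y(t)$. More precisely, $\Pr(|X_n-y(t)|\ge\varepsilon)=O(\theta)$ for every $\varepsilon>0$.*

**Proof:** For $0\le h\le\theta$ let $g(h)=X_n+h\xi_n-y(n\theta+h)$. Thus $g(0)=D_n$ and $g(\theta)=D_{n+1}$. Since $g(h)$ is a difference of two states, $|g|\le2$. Also $|g'|\le4$ and $|g''|\le2L$. Hence $(|g|^2)''=2|g'|^2+2g\cdot g''\le2c$, and Taylor's formula gives

$$
|D_{n+1}|^2\le|D_n|^2+2\theta\,D_n\cdot\big(\xi_n-v(y(n\theta))\big)+c\theta^2 .
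$$

Taking the expectation given $\mathcal F_n$ replaces $\xi_n$ by $v(X_n)$. By (2), the middle term is then at most $2L\theta|D_n|^2\le c\theta|D_n|^2$. Adding $\theta$ to both sides yields

$$
E\big[\,|D_{n+1}|^2+\theta\;\big|\;\mathcal F_n\big]\le(1+c\theta)\,\big(|D_n|^2+\theta\big). \tag{3}
$$

As $D_0=0$, induction gives $E|D_n|^2+\theta\le\theta(1+c\theta)^n\le\theta e^{cn\theta}$. This is the first assertion.

If $n\theta\to t$, then eventually $|y(n\theta)-y(t)|\le\varepsilon/2$. From then on, Markov's inequality gives

$$
\Pr(|X_n-y(t)|\ge\varepsilon)\le\Pr(|D_n|\ge\varepsilon/2)\le 4\theta e^{cn\theta}/\varepsilon^2=O(\theta).
$$

Q.E.D.

Proposition 2 contains Proposition 4 of [4], together with the rate stated in footnote 17 there. Börgers and Sarin number the initial state $1$, so their $n$-th state is $X_{n-1}$. This makes no difference, because $(n-1)\theta$ and $n\theta$ have the same limit.

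Informally, a step of length $\theta$ whose mean points in the right direction creates only order $\theta^2$ of new squared error. There are about $t/\theta$ steps before time $t$, and old errors are magnified by a bounded factor. The total is therefore of order $\theta$.

The biological model of [4] needs no separate treatment. With $A$ and $B$ as its effective payoffs, it is the recursion $X_{n+1}=X_n+\theta\xi_n$ with $\xi_n=v(X_n)$. The point $X_n+v(X_n)$ is an average of states, and hence a state. The proof above therefore applies unchanged, and gives Proposition 2 of [4].³

² The existence of $y$ is presupposed in the theorem, and is standard. The field $v$ is smooth and tangent to the affine hull of $S$. Its $i$-th coordinate is $x_i$ times a polynomial, so no coordinate of a solution changes sign. The local solution thus stays in the compact set $S$, and extends to all $t\ge0$.

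³ For this deterministic model one may expand $g$ itself. This gives $|D_{n+1}|\le(1+L\theta)|D_n|+L\theta^2$, and hence $|D_n|\le\theta(e^{Ln\theta}-1)$, the rate in footnote 14 of [4].

## 4 Convergence of Paths

In their footnote 18, Börgers and Sarin express the belief that the whole learning path converges in distribution on bounded time intervals. This follows from (3) by the familiar device of stopping a Lyapunov function (see Kushner [11]). Let $Y^\theta$ be the polygonal curve through the points $(n\theta,X_n)$.

**Proposition 3** *Under the assumptions of Proposition 2, for all $T<\infty$ and $\varepsilon>0$,*

$$
\Pr\Big(\max_{n\theta\le T}|D_n|\ge\varepsilon\Big)\le\frac{\theta\,(e^{cT}-1)}{\varepsilon^2}.
$$

*As $\theta\to0$, the distribution of $Y^\theta$ on $C([0,T],S)$ converges weakly to the point mass at $y$.*

**Proof:** Let $\tau$ be the first $n$ with $|D_n|\ge\varepsilon$, and put $\tilde D_n=D_{\min(n,\tau)}$. Then (3) also holds for $\tilde D$. Indeed, the event $\{\tau>n\}$ is determined by $\mathcal F_n$. On this event the inequality is unchanged, and off it $\tilde D_{n+1}=\tilde D_n$.

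With $N=\lfloor T/\theta\rfloor$, the same induction gives $E|\tilde D_N|^2\le\theta(e^{cT}-1)$. Since $|\tilde D_N|\ge\varepsilon$ whenever $\tau\le N$, Markov's inequality proves the bound.

Both $Y^\theta$ and $y$ move at speed at most $2$. Therefore

$$
\sup_{t\le T}|Y^\theta(t)-y(t)|\le\max_{n\le N}|D_n|+4\theta .
$$

The right hand side tends to zero in probability, which implies weak convergence.

Q.E.D.

Thus slow learners are likely to stay near the replicator trajectory throughout $[0,T]$. Numbering the states as in [4] moves the curve by at most $2\theta$, and does not affect the limit.

## 5 Payoffs of Either Sign

Now let payoffs lie in $(-1,1)$, and let $J,K\ge2$. Let $S^\circ$ be the set of completely mixed states. Section 6 of [4] extends Cross' rule as follows. After a non-negative payoff, Row's part of $\xi_n$ is as in (1). After a payoff $A_{jk}<0$ it is

$$
|A_{jk}|\,p_j\,(r-e_j).
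$$

Under *proportional updating*, $r=(p-p_je_j)/(1-p_j)$. Under *random updating*, $r=e_i$ with probability $p_i/(1-p_j)$, for each $i\ne j$. Column behaves analogously.

In both versions $r-e_j$ has mean $(p-e_j)/(1-p_j)$. So both have the same expected step, which in this section is denoted by $v$. Write $A=A^+-A^-$ for the decomposition into positive and negative parts. Row's part of $v$ is

$$
\sum_{j,k}p_jq_k\Big(A^+_{jk}-\frac{p_j}{1-p_j}A^-_{jk}\Big)(e_j-p). \tag{4}
$$

Using $p_i^2/(1-p_i)=p_i/(1-p_i)-p_i$, its $j$-th coordinate becomes $b_j-p_j\,p(A^++A^-)q$, where

$$
b_j=p_j\,e_jA^+q+\sum_{i\ne j}\frac{p_ip_j}{1-p_i}\,e_iA^-q .
$$

In the terminology of [4], $b_j$ is the probability that $j$ is "successful" times its expected "benefit" in that event. Hence $y'=v(y)$ is the equation of that paper, with its replicator and probability matching terms multiplied out.

This field need not extend continuously to the boundary of $S$. For that reason Norman's theorem does not apply, and Börgers and Sarin state the limit without proof. The argument of Section 3 is not affected, because (2) only compares a state with a point on the trajectory.

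**Proposition 4** *Let payoffs lie in $(-1,1)$, let $J,K\ge2$, and let $X_0\in S^\circ$. Under either updating rule, the equation $y'=v(y)$ with $y(0)=X_0$ has a unique solution in $S^\circ$ for all $t\geq 0$. For every $T<\infty$ there is a constant $c$, depending on the game, $X_0$ and $T$, such that the bounds of Propositions 2 and 3 hold for $n\theta\le T$. The convergence statements of both propositions hold as well.*

**Proof:** From a state $x\in S^\circ$, every possible step $\xi$ satisfies $x+\xi\in S^\circ$. So the process stays in $S^\circ$, and $|\xi|\le 2$. Averaging gives $|v(x)|\le2$, and $v_i(x)\ge-x_i$ for each coordinate $i$.

By (4), $v$ is smooth on $S^\circ$ and tangent to it, so there is a unique local solution, and it is smooth. It satisfies $y_i(t)\ge e^{-t}y_i(0)$. On bounded time intervals it therefore stays in a compact subset of $S^\circ$, and so it exists for all $t\geq 0$.

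Fix $T$ and put $\eta=\frac12e^{-T}\min_iy_i(0)$. Let $G$ be the set of states whose coordinates are all at least $\eta$. This is a compact convex subset of $S^\circ$ which contains $y([0,T])$, and $v$ has a Lipschitz constant $L_0$ on it. If $x\in S^\circ\setminus G$ and $t\le T$, then $|x-y(t)|\ge\eta$, and hence

$$
|v(x)-v(y(t))|\le4\le(4/\eta)\,|x-y(t)| .
$$

Thus (2) holds for all $x\in S^\circ$ and $t\le T$, with $L=\max(L_0,4/\eta)$. As before, $|y''|\le2L$ on $[0,T]$.

The derivation of (3) now applies without change whenever $(n+1)\theta\le T$, and so do the deductions from (3). For convergence at a given time $t$, choose $T>t$.

Q.E.D.

## 6 Remaining Issues

All the limits above concern bounded time intervals. For payoffs in $[0,1]$ the constant $c$ does not depend on the horizon, so Proposition 2 gives slightly more. If $0<\gamma<1$ and $n\theta\le(\gamma/c)\log(1/\theta)$, then $E|D_n|^2\le\theta^{1-\gamma}$. Some restriction on the horizon is necessary, as the Matching Pennies example in Section 5 of [4] shows. The argument does not identify the longest possible horizon for a given game.

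The probability bounds are of order $\theta$, as in [4]. Exponentially small bounds are available by the methods of [3] and [15], and are not claimed here.

Finally, Proposition 4 assumes a completely mixed initial state. At a pure strategy the rules of Section 5 do not say where probability goes after a negative payoff. A result for all initial states would first require that the model be completed at such points.

## References

[1] Allmeier, S. and N. Gast, Mean Field and Refined Mean Field Approximations for Heterogeneous Systems: It Works!, arXiv:2111.01594, 2021.

[2] Armbruster, B., A Simple and General Proof for the Convergence of Markov Processes to Their Mean-Field Limits, arXiv:1602.05224, 2016.

[3] Benaïm, M. and J. Weibull, Deterministic Approximation of Stochastic Evolution in Games, *Econometrica* 71 (2003), 873-903.

[4] Börgers, T. and R. Sarin, Learning Through Reinforcement and Replicator Dynamics, mimeo., University College London and Texas A&M University, October 1995. Revised version in *Journal of Economic Theory* 77 (1997), 1-14.

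[5] Cross, J.G., A Stochastic Learning Model of Economic Behavior, *Quarterly Journal of Economics* 87 (1973), 239-266.

[6] Darling, R.W.R. and J.R. Norris, Differential Equation Approximations for Markov Chains, *Probability Surveys* 5 (2008), 37-79.

[7] Dupač, V., A Dynamic Stochastic Approximation Method, *Annals of Mathematical Statistics* 36 (1965), 1695-1702.

[8] Kara, S. and N.C. Martins, Differential Equation Approximations for Population Games Using Elementary Probability, arXiv:2312.07598, 2023.

[9] Krebs, J.T.N., Consistency and Asymptotic Normality of Stochastic Euler Schemes for Ordinary Differential Equations, arXiv:1609.06880, 2016.

[10] Kurtz, T.G., Limit Theorems for Sequences of Jump Markov Processes Approximating Ordinary Differential Processes, *Journal of Applied Probability* 8 (1971), 344-356.

[11] Kushner, H.J., *Stochastic Stability and Control*, New York: Academic Press, 1967.

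[12] Milstein, G.N. and M.V. Tretyakov, *Stochastic Numerics for Mathematical Physics*, Berlin: Springer-Verlag, 2004.

[13] Norman, M.F., *Markov Processes and Learning Models*, New York and London: Academic Press, 1972.

[14] Robbins, H. and S. Monro, A Stochastic Approximation Method, *Annals of Mathematical Statistics* 22 (1951), 400-407.

[15] Warnke, L., On Wormald's Differential Equation Method, arXiv:1905.08928, 2019.
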